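\documentclass[11pt,a4paper]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Cusps and rings in $4D$-VAR]{Cusps and Rings at the Observation Points in Four-Dimensional Variational Data Assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the shape of the optimal initial state near the observation points in $4D$-VAR problems for semilinear parabolic equations with an $L^2$ background term and an $L^\beta$ control constraint. We assume that the diffusion matrix is constant near these points, that the inverse background covariance is a multiple of the identity up to a smoothing operator, that the source and the nonlinearity are bounded, and that the data are regular. Every local solution is then H\"older continuous near the observation points and takes exactly the initially observed values there. We compute its leading singular term. For $d=2$ this is a cusp whose exponent depends explicitly on the background weight and the Lagrange multiplier, and it turns into a log-periodic oscillation below a threshold. For $d=3$ it has size $\rho^{1/2}/\log^2\rho$ at distance $\rho$ and oscillates with a phase asymptotic to $\pi^{-1}\log^2\rho$. For the linear state equation we show that these terms do occur with $C^\infty$ data, for every value of the multiplier.
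\end{abstract}
\maketitle

\section{Introduction}
Four-dimensional variational data assimilation ($4D$-VAR), which goes back to Le Dimet and Talagrand~\cite{LT}, estimates the initial state of an evolution equation by weighing a background guess against measurements from a time window. When the measurements come from fixed stations $x_1,\dots,x_M$ in a domain $\Omega\subset\mathbb R^d$, $d=2,3$, one arrives at the problem
\begin{equation}\label{P}\tag{P}
\min_{u\in U_{\rm ad}}\ \frac12\sum_{j=1}^M\int_0^T[y(x_j,t)-z_j(t)]^2\,dt+\frac12\big(B^{-1}(u-u_b),u-u_b\big)_{L^2(\Omega)}
\end{equation}
subject to
\begin{equation}\label{state}
\partial_ty-\Div k\nabla y+g(y)=\ell,\qquad y|_{\partial\Omega}=0,\qquad y(0)=u .
\end{equation}
Castro, De los Reyes and Neitzel~\cite{CDN} studied this problem with $U_{\rm ad}=\{u:\int_\Omega|u|^\beta dx\le b\}$, $\beta>d$. They proved existence of solutions, first order conditions and, for $d=2$, second order sufficient conditions.

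We ask what the optimal initial state $\bar u$ looks like near a station. The cost contains no derivative of $u$, and the theory of~\cite{CDN} places $\bar u$ only in $L^\beta(\Omega)$. The gradient equation ties $\bar u$ to an adjoint state with Dirac sources, which suggests a pole at each station. For regular data this turns out to be wrong. The singularity is much milder, and its form cannot be read off from the fundamental solution.

Let us review the closest work. In elliptic problems with pointwise tracking the adjoint state does have poles, and Lipschitz optimal controls are obtained because box constraints cut them off, see~\cite{BMV,AFO}. Parabolic problems with pointwise observations and distributed control are treated in~\cite{LGX}. The structure of optimal initial data is studied in~\cite{CVZ,LVW} for observation at the final time and a measure norm as cost. None of these works covers~\eqref{P}, where there are no pointwise bounds and control and observation meet at the points $(x_j,0)$.

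A second line of work concerns the Hankel operator with kernel $(4\pi(t+t'))^{-d/2}$, which is the Gram operator of one station in free space. For $d=2$ this is a multiple of the Carleman operator. Linear equations with this kernel are classical~\cite{Dix}, its resolvent is computed in~\cite{Y1}, and singular exponents can be found by Kondrat'ev's Mellin method~\cite{Ko}. Our linear analysis for $d=2$ uses these known tools. Log-periodic oscillations caused by complex exponents are familiar from the Efimov effect~\cite{Ef}. For $d=3$ the operator is one of Yafaev's quasi-Carleman operators~\cite{Y2}. It is unbounded, and the Mellin transform leads to a difference equation. That such equations can produce squared logarithms is known from functional differential equations, cf.~\cite{KM}. We are not aware of earlier results on the pointwise behaviour of $\bar u$ at the stations in either dimension.

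In this paper we assume that $k$ equals a constant matrix $k_j$ near $x_j$ and that $B^{-1}=\alpha\,{\rm Id}+N$ with $N$ smoothing. We take $\ell$ and $g$ bounded, $z_j$ Lipschitz, and $u_b$ of class $C^2$ near the stations. For a local solution $\bar u$ with multiplier $\bar\lambda\ge0$ put
\begin{equation}\label{aj}
a_j=\sqrt{\det k_j}\,\big(\alpha+\bar\lambda\beta(\beta-1)|z_j(0)|^{\beta-2}\big),\qquad \rho=|k_j^{-1/2}(x-x_j)| .
\end{equation}
Our main result, Theorem~\ref{thm:main}, shows first that $\bar u$ is continuous at $x_j$ with
\[
\bar u(x_j)=z_j(0),
\]
however large the weight $\alpha$ and however small the bound $b$. Second, up to a linear function and terms of higher order, $\bar u(x)-z_j(0)$ equals
\begin{equation}\label{table}
\begin{array}{lll}
c\,\rho^{\gamma},&\sin\frac{\pi\gamma}2=\frac1{4a_j},\ 0<\gamma<1,&\text{if }d=2,\ a_j>\frac14,\\[4pt]
\rho\,(c+c'\log\rho),&&\text{if }d=2,\ a_j=\frac14,\\[4pt]
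c\,\rho\cos(\omega\log\rho+c'),&\cosh\frac{\pi\omega}2=\frac1{4a_j},&\text{if }d=2,\ a_j<\frac14,\\[4pt]
c\,\rho^{1/2}\xi^{-2}\cos\big(\frac\pi4\xi^2-\xi+c'\big),\quad&\xi e^{-\pi\xi/2}=2\pi a_j\rho,&\text{if }d=3,
\end{array}
\end{equation}
where $c,c'$ are real constants and $\xi\sim\frac2\pi\log\frac1\rho$. Thus in two dimensions the constraint can change the H\"older exponent, by different amounts at different stations. In three dimensions, if $c\neq0$, the station is surrounded by infinitely many shells on which $\bar u$ alternately overshoots and undershoots the observed value. For $g=0$ we prove that the singular term is nonzero for generic observations with $\bar\lambda=0$, and that it occurs with smooth data for every $\bar\lambda>0$.

There are two main difficulties. For $d=3$ the observation term dominates the background term at small scales, so it cannot be treated as a perturbation. We solve the difference equation explicitly instead. If $\bar\lambda>0$, the gradient equation is nonlinear in $\bar u$ and cannot be linearized before continuity is known. We obtain continuity from weighted estimates that use only monotonicity. They rest on two positivity identities for kernels. The first is of the type studied by Kwong~\cite{Kw}, and the second comes from a radial multiplier in the spirit of Morawetz~\cite{Mo}.

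The paper is arranged as follows. Section~\ref{sec:prelim} fixes the assumptions and reduces the optimality system to an integral equation near one station. Section~\ref{sec:lin} solves the linear version of this equation and treats the case $g=0$, $\bar\lambda=0$. Section~\ref{sec:nonlin} contains the weighted estimates, the general expansion and its sharpness.

\section{Standing assumptions and preliminaries}\label{sec:prelim}
We write $I=(0,T)$ and $Q=\Omega\times I$. The letter $C$ denotes a generic constant, which may depend on the data and on the solution under consideration.

\subsection{The model problem and its optimality system}
The first assumption is the framework of~\cite{CDN}. The second is what we add to it. Both hold throughout.

\begin{assumption}\label{ass:1}\hfill
\begin{enumerate}
\item $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded Lipschitz domain, the points $x_1,\dots,x_M\in\Omega$ are distinct, and $T,b>0$.
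\item $k\in L^\infty(\Omega;\mathbb R^{d\times d})$ is symmetric and uniformly elliptic, $d<\beta<\frac{2d}{d-2}$, and $A=-\Div k\nabla$ is an isomorphism from $W_0^{1,\beta}(\Omega)$ onto $W^{-1,\beta}(\Omega)$.
\item $g\in C^2(\mathbb R)$ is nondecreasing, $g,g',g''$ are bounded, and $g''$ is Lipschitz.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:2}\hfill
\begin{enumerate}
\item $k$ equals a constant matrix $k_j$ in a neighbourhood of each $x_j$.
\item $B^{-1}=\alpha\,{\rm Id}+N$ is coercive on $L^2(\Omega)$, where $\alpha>0$ and $N$ is an integral operator with a symmetric kernel in $C^\infty(\bar\Omega\times\bar\Omega)$.
\item $\ell\in L^\infty(Q)$, each $z_j$ is Lipschitz on $\bar I$, and $u_b\in L^2(\Omega)$ is of class $C^2$ near each $x_j$.
\end{enumerate}
\end{assumption}

\begin{proposition}[{\cite[Theorems 3.3 and 4.4]{CDN}}]\label{prop:kkt}
Let $\bar u$ be a local solution of~\eqref{P} in the sense of $L^\beta(\Omega)$, with state $\bar y\in C(\bar I;L^2(\Omega))\cap L^2(I;C(\bar\Omega))$ and residuals $r_j=\bar y(x_j,\cdot)-z_j$. Then there are a unique adjoint state $\bar p$, lying in a maximal regularity space embedded in $C(\bar I;L^{\beta'}(\Omega))$, and a unique $\bar\lambda\ge0$ such that
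\begin{gather}
-\partial_t\bar p+A^*\bar p+g'(\bar y)\bar p=\sum_jr_j\delta_{x_j},\qquad \bar p(T)=0,\label{adj}\\
\bar p(0)+B^{-1}(\bar u-u_b)+\bar\lambda\beta|\bar u|^{\beta-2}\bar u=0,\qquad \bar\lambda\Big(b-\int_\Omega|\bar u|^\beta dx\Big)=0.\label{grad}
\end{gather}
For $g=0$ the solution of~\eqref{P} is unique, and these conditions characterize it in $U_{\rm ad}$.
\end{proposition}

We also need a standard consequence of interior parabolic regularity, see~\cite[Chapters III and IV]{LSU}. It follows after extending $w$ by zero to $t<0$.

\begin{proposition}\label{prop:int}
Let $U$ be a ball and $c\in L^\infty(U\times I)$. Let $w\in C(\bar I;L^1(U))$ be a distributional solution of $\partial_tw-\Delta w+cw=0$ in $U\times I$ with $w(0)=0$. Then $w(T)\in C^{1,1/2}_{\rm loc}(U)$. If $c=0$, then $w\in C^\infty(U\times\bar I)$.
\end{proposition}

\subsection{Reduction to an integral equation}
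We fix one station $x_j$ and use $k_j^{-1/2}(x-x_j)$ as the new space variable, again called $x$. Then $\rho=|x|$, we have $A=-\Delta$ near $0$, and $\delta_{x_j}$ becomes $\theta^{-1}\delta_0$ with $\theta=\sqrt{\det k_j}$. Choose $R\in(0,1)$ such that $\{\rho\le2R\}$ lies in $\Omega$ and in the neighbourhoods of Assumption~\ref{ass:2}, and contains no other station. Put $D=\{\rho<R\}$. Functions on $D$ are extended by zero.

With $G_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$, define for $v\in L^1(D)$
\begin{equation}\label{K}
Hv(t)=\int_DG_tv\,dx,\qquad Kv(x)=\int_0^\infty G_t(x)Hv(t)\,dt=\frac1{4\pi^d}\int_D\frac{v(x')\,dx'}{(|x|^2+|x'|^2)^{d-1}} .
\end{equation}
The function $Kv$ is radial, smooth for $x\ne0$, and $O(\rho^{2-2d})$ at infinity. Given $\bar\lambda\ge0$ and $z^0=z_j(0)$, we set
\[
\Phi(u)=\alpha u+\bar\lambda\beta|u|^{\beta-2}u,\qquad \phi(v)=\theta\big(\Phi(z^0+v)-\Phi(z^0)\big).
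\]
Let $a=a_j$ be as in~\eqref{aj} and $\nu=\min\{1,\beta-2\}$. Then $\phi\in C^1(\mathbb R)$ and
\begin{equation}\label{phi}
\phi(0)=0,\qquad\phi'\ge\theta\alpha>0,\qquad|\phi'(v)-a|\le C|v|^\nu\ \text{ on bounded sets}.
\end{equation}

\begin{lemma}\label{lem:red}
Let $\bar u$ be a local solution of~\eqref{P}, $v=(\bar u-z^0)|_D$ and $r=r_j$. Then
\begin{equation}\label{res}
|r(t)-Hv(t)|\le Ct\quad\text{on }I,
\end{equation}
and
\begin{equation}\label{model}
\phi(v)+Kv=F\quad\text{in }D
\end{equation}
with a function $F\in C^1(\bar D\setminus\{0\})$ that satisfies
\begin{equation}\label{gradF}
|\nabla F(x)|\le C+C\int_0^Tt^{1/2}G_{2t}(x)|r(t)|\,dt .
\end{equation}
If $g=0$, then $F$ is Lipschitz. If $d=2$ and either $g=0$ or $r$ is bounded, then $F\in C^{1,1/2}(\bar D)$.
\end{lemma}

\begin{proof}
The function
\[
\bar y(t)-z^0-G_t*v-\int_0^tG_{t-\tau}*\big[1_D(\ell-g(\bar y))(\tau)\big]\,d\tau
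\]
solves the heat equation in $D\times I$ and vanishes at $t=0$. By Proposition~\ref{prop:int} it is $O(t)$ at $x=0$. So is the last integral, and~\eqref{res} follows.

Let $c=g'(\bar y)$, extended by zero. The fundamental solution of $-\partial_\tau-\Delta+c$ on $\mathbb R^d$ with pole $(0,t)$ is given for $0\le\tau<t\le T$ by
\[
\widetilde G(\tau;t)=G_{t-\tau}-\int_\tau^tG_{\tau'-\tau}*\big[c(\tau')\widetilde G(\tau';t)\big]\,d\tau' .
\]
Iteration gives $|\widetilde G(\tau;t)|\le CG_{t-\tau}$. The difference $\theta\bar p(\tau)-\int_\tau^T\widetilde G(\tau;t)r(t)\,dt$ solves the homogeneous adjoint equation in $\{\rho<2R\}\times I$ and vanishes at $\tau=T$. We apply Proposition~\ref{prop:int} to it with time reversed. With $E_t=\widetilde G(0;t)-G_t$ and $e=1_Ir-Hv$, this yields
\begin{equation}\label{p0}
\theta\bar p(0)=Kv+\int_0^\infty G_t\,e(t)\,dt+\int_0^TE_t\,r(t)\,dt+p_1,\qquad p_1\in C^{1,1/2}(\bar D).
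\end{equation}
If $g=0$, then $E_t=0$ and $p_1$ is smooth. By~\eqref{grad} we have $\phi(v)+\theta\bar p(0)\in C^2(\bar D)$. It remains to estimate the two integrals in~\eqref{p0}.

Since $|e(t)|\le C\min\{t,t^{-d/2}\}$ and $|\nabla G_t|=\frac{\rho}{2t}G_t$, the gradient of the first integral is at most $C\rho\int_0^\infty G_t\min\{1,t^{-2}\}\,dt\le C$. From $|\nabla G_\tau|\le C\tau^{-1/2}G_{2\tau}$ and $G_\tau\le CG_{2\tau}$ we get
\[
|\nabla E_t|\le C\int_0^t\tau^{-1/2}\,G_{2\tau}*G_{2(t-\tau)}\,d\tau\le Ct^{1/2}G_{2t}.
\]
This proves~\eqref{gradF} and the Lipschitz bound for $g=0$.

For $d=2$ we have $\|G_t\|_{C^{1,1/2}}\le C(t^{-1}+t^{-7/4})$, which is integrable against $|e|$. Using the $L^1$ and $L^\infty$ norms of $c\widetilde G$, we also find
\[
\|E_t\|_{C^{1,1/2}}\le C\int_0^t\min\{\tau^{-7/4},\tau^{-3/4}(t-\tau)^{-1}\}\,d\tau\le Ct^{-3/4}.
\]
This gives the last assertion.
\end{proof}

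In particular, $v=\phi^{-1}(F-Kv)$ belongs to $C^1(\bar D\setminus\{0\})$. The following converse will be used to prove sharpness.

\begin{lemma}\label{lem:conv}
Let $g=0$, $\ell=0$, and let $\bar\lambda\ge0$ and $z^0\in\mathbb R$ be given. Let $v\in L^\infty(D)$ be nonconstant in every neighbourhood of $0$, and suppose that $\phi(v)+Kv$ is smooth near $0$. Then there are $b>0$, $u_b\in C^\infty(\bar\Omega)$ and $z_1,\dots,z_M\in C^\infty(\bar I)$ with $z_j(0)=z^0$ such that the solution of~\eqref{P} is bounded, has multiplier $\bar\lambda$, and equals $z^0+v$ near $x_j$.
\end{lemma}

\begin{proof}
Let $\bar p$ solve~\eqref{adj} with $r_j=Hv\in L^\infty(I)$ and $r_i=0$ for $i\ne j$. By the Gaussian upper bound for the heat kernel of $A$~\cite{Ar}, $\bar p(0)$ is bounded outside any neighbourhood of $x_j$. By Proposition~\ref{prop:int} it is smooth near the other stations. Formula~\eqref{p0} holds with $e=0$ on $I$, so $\theta\bar p(0)-Kv$ is smooth near $x_j$.

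Hence there is $\chi\in C_0^\infty(\Omega)$ with $\chi=\Phi(z^0+v)+\bar p(0)$ near $x_j$ and $\chi=\bar p(0)$ near the other stations. The function $\bar u=\Phi^{-1}(\chi-\bar p(0))$ is bounded, equals $z^0+v$ near $x_j$, and vanishes near the other stations. Let $\bar y$ be its state and put
\[
z_i=\bar y(x_i,\cdot)-r_i,\qquad u_b=B(\chi+N\bar u),\qquad b=\int_\Omega|\bar u|^\beta dx .
\]
Then~\eqref{adj} and~\eqref{grad} hold, so $\bar u$ is the solution. The background is smooth because $\alpha u_b=\chi+N(\bar u-u_b)$. Finally, apply Proposition~\ref{prop:int} to $\bar y-z^0-G_t*v$ near $x_j$ and to $\bar y$ near the other stations. It shows that all $z_i$ are smooth and that $z_j(0)=z^0$.
\end{proof}

\subsection{Useful Mellin transforms}
We denote the spherical mean of a function $f$ by $f^\circ$ and put
\[
\hat f(s)=\int_0^\infty f^\circ(\rho)\rho^{-s-1}\,d\rho,\qquad\text{with inverse}\qquad f^\circ(\rho)=\frac1{2\pi i}\int\hat f(s)\rho^s\,ds .
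\]
We always write $\eta=\im s$. For $v\in L^2(D)$, the transform $\hat v$ is holomorphic in $\re s<-d/2$ and bounded on closed vertical strips there. Let
\[
m(s)=-\frac1{4\sin(\pi s/2)}\quad(d=2),\qquad m(s)=\frac{s+1}{4\pi\cos(\pi s/2)}\quad(d=3).
\]
By Euler's beta integral, the kernel in~\eqref{K}, integrated over all of $\mathbb R^d$, maps $\rho^s$ to $m(s)\rho^{s+2-d}$ for $-d<\re s<d-2$. The same integral and Fubini's theorem give
\begin{equation}\label{mellin}
\widehat{Kv}(s+2-d)=m(s)\hat v(s),\qquad-d<\re s<-d/2,\quad v\in L^2(D).
\end{equation}
Expanding the part of the integral over $|x'|>R$ in powers of $\rho^2$, we also obtain
\begin{equation}\label{power}
K(1_D\rho^s)=m(s)\rho^{s+2-d}+R^{s+2-d}\sum_{n\ge0}\frac{c_n\,(\rho/R)^{2n}}{s+2-d-2n},\qquad 0<\rho<R,
\end{equation}
where the $c_n$ do not depend on $s$ and $|c_n|\le n+1$. By analytic continuation,~\eqref{power} holds whenever $\re s>-d$ and no denominator vanishes.

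\section{$4D$-VAR singularities: Linear case}\label{sec:lin}
If $\bar\lambda=0$, then $\phi(v)=av$. In this section we study the equation $av+Kv=f$ for an arbitrary $a>0$.

\subsection{The singular functions}
For $d=3$ we need a special function. For $\eta>0$ define, with principal branches,
\[
P(s)=(1+e^{i\pi s})^{\frac s2+\frac14}(1-e^{i\pi s})^{\frac s2-\frac14},\qquad W(s)=\frac{(2\pi a)^s}{\Gamma(s+2)}\,e^{-i\pi(s^2-3s)/4}\,P(s).
\]
The function $W$ is holomorphic and has no zeros. Since $P(s+1)=(1-e^{i\pi s})P(s)$, it satisfies
\begin{equation}\label{Weq}
W(s+1)=\frac{4\pi a\sin(\pi s/2)}{s+2}\,W(s),\qquad\text{that is,}\qquad m(s+1)W(s+1)=-aW(s).
\end{equation}
For $\eta\ge\frac12$ we have $|\log P(s)|\le C|s|e^{-\pi\eta}$. Stirling's formula therefore gives
\begin{equation}\label{Wsize}
|W(s)|\asymp\eta^{-\re s-3/2}\,e^{\frac\pi2(\re s-\frac12)\eta}\qquad\text{for }\eta\ge\tfrac12\text{ and bounded }\re s .
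\end{equation}
It also shows that $W$ decays faster than any exponential as $\re s\to+\infty$ on the line $\eta=1$. Let $\mathcal C$ be the path that runs horizontally from $+\infty+i$ to $i$ and then vertically to $i\infty$. We set
\[
\Psi(\rho)=\int_{\mathcal C}W(s)\rho^s\,ds .
\]

\begin{definition}\label{def:S}
The exponent $\gamma=\gamma(a)$ and the real vector space $\mathcal S_a$ of singular functions are defined as follows.
\begin{enumerate}
\item If $d=2$ and $a>\frac14$, then $\gamma=\frac2\pi\arcsin\frac1{4a}$ and $\mathcal S_a$ is spanned by $\rho^\gamma$.
\item If $d=2$ and $a=\frac14$, then $\gamma=1$ and $\mathcal S_a$ is spanned by $\rho$ and $\rho\log\rho$.
\item If $d=2$ and $a<\frac14$, then $\gamma=1$ and $\mathcal S_a$ is spanned by the real and imaginary parts of $\rho^{1+i\omega}$, where $\cosh\frac{\pi\omega}2=\frac1{4a}$.
\item If $d=3$, then $\gamma=\frac12$ and $\mathcal S_a$ is spanned by $\re\Psi$ and $\im\Psi$.
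\end{enumerate}
We also put $\sigma_*=1$ if $\gamma<1$, and $\sigma_*=\frac32$ if $\gamma=1$.
\end{definition}

\begin{lemma}\label{lem:Psi}
For small $\rho$, let $\xi$ be the larger solution of $\xi e^{-\pi\xi/2}=2\pi a\rho$. As $\rho\to0$,
\[
\Psi(\rho)=2\sqrt a\,e^{i\pi/16}\,\frac{\rho^{1/2}}{\xi^2}\,e^{-i(\frac\pi4\xi^2-\xi)}\big(1+O(\xi^{-1})\big),\qquad\Psi'(\rho)=O(\rho^{-1/2}\xi^{-1}).
\]
\end{lemma}

\begin{proof}
Write $W(s)\rho^s=e^{L(s)}P(s)$ with
\[
L(s)=s\big(\log\xi-\tfrac\pi2\xi\big)-\log\Gamma(s+2)-\tfrac{i\pi}4(s^2-3s),
\]
and let $s_0=\frac12+i\xi$. Stirling's formula gives
\[
e^{L(s_0)}=(a\rho)^{1/2}\xi^{-2}e^{-i(\frac\pi4\xi^2-\xi+\frac{11\pi}{16})}\big(1+O(\xi^{-1})\big),\qquad L'(s_0)=O(\xi^{-1}),
\]
and $L''(s)=-\frac{i\pi}2+O(|s|^{-1})$ for $0<\arg s\le\frac{3\pi}4$. For fixed $\rho$ it also gives $|W(s)\rho^s|\le C_\rho e^{-\pi\eta/4}$ in the region $\frac\pi2\le\arg s\le\frac{3\pi}4$, $\eta\ge1$.

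We may therefore replace $\mathcal C$ by its part with $\re s\ge\xi-\frac12$, followed by the half-line
\[
s=s_0+e^{3\pi i/4}\tau,\qquad\tau\ge-\sqrt2(\xi-1).
\]
The first part contributes $O(\rho^{\xi-1/2})$, which is negligible. On the half-line we have $|s|\ge\xi/\sqrt2$. There $\log P$ is exponentially small in $\xi$ for $\tau\ge-\xi/2$, and it is $O(\xi)=O(\tau^2/\xi)$ for $\tau\le-\xi/2$. Taylor's formula for $L$ now yields, on the whole half-line,
\[
W(s)\rho^s=e^{L(s_0)}\exp\Big(-\frac\pi4\tau^2+O\Big(\frac{1+\tau^2}\xi\Big)\Big).
\]
Since $\int_{\mathbb R}e^{-\pi\tau^2/4}d\tau=2$, the first claim follows. For $\rho\Psi'$ the integrand has the additional factor $s=O(\xi+|\tau|)$.
\end{proof}

In all four cases, every element of $\mathcal S_a$ is thus $O(\rho^\mu)$ for each $\mu<\gamma$. No nonzero element is $O(\rho^\mu)$ for any $\mu>\gamma$.

\begin{lemma}\label{lem:hom}
For every $\Sigma\in\mathcal S_a$, the function $a\Sigma+K(1_D\Sigma)$ is smooth in $D$.
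\end{lemma}

\begin{proof}
For $d=2$, apply~\eqref{power} at the zeros $\gamma$ or $1\pm i\omega$ of $a+m(s)$. If $a=\frac14$, the zero $s=1$ is double, and we may also differentiate~\eqref{power} with respect to $s$.

For $d=3$, multiply~\eqref{power} by $W(s)$ and integrate over $\mathcal C$. On this path all denominators have modulus at least $1$. So the sum yields a power series in $|x|^2$ that converges in $D$. By~\eqref{Weq}, the first term yields $-a\int_{\mathcal C-1}W(s)\rho^sds$. This equals $-a\Psi$ by Cauchy's theorem and~\eqref{Wsize}.
\end{proof}

\subsection{Analysis of the linear integral equation}
We now show that no other singularities appear at leading order.

\begin{proposition}\label{prop:lin}
Let $\gamma<\sigma'<\sigma<\sigma_*$. Let $v\in L^2(D)$ be real valued, and suppose that $f=av+Kv$ satisfies $|f^\circ(\rho)-f_0|\le C\rho^\sigma$ on $(0,R)$ for some $f_0\in\mathbb R$. Then there is $\Sigma\in\mathcal S_a$ such that
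\[
Kv=f_0-a\Sigma+h_1,\qquad|h_1(\rho)|+\rho|h_1'(\rho)|\le C\rho^{\sigma'}\quad\text{on }(0,R).
\]
\end{proposition}

\begin{proof}
Put $h=Kv$, so that $f=h$ outside $D$. The function $\hat f(s)+f_0/s$ is holomorphic in $2-2d<\re s<\sigma$ and bounded on closed substrips. Moreover $a\hat v+\hat h=\hat f$ where all three integrals converge.

\emph{The case $d=2$.} By~\eqref{mellin},
\begin{equation}\label{2dres}
\hat h(s)=\frac{\hat f(s)}{1-4a\sin(\pi s/2)},\qquad-2<\re s<-1 .
\end{equation}
The right-hand side is meromorphic in $-2<\re s<\sigma$ and decays exponentially in $|\eta|$. We move the line of inversion from $\re s=-\frac32$ to $\re s=\sigma'$. The pole at $0$ contributes $f_0$. The only zeros of the denominator that we cross are $\gamma$, the double zero $1$, or $1\pm i\omega$, according to the value of $a$. They contribute an element of $\mathcal S_a$. The remaining integral is $h_1$.

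\emph{The case $d=3$. Step 1: continuation.} Now~\eqref{mellin} reads
\begin{equation}\label{diff}
\hat v(s+1)=-\frac{4\pi\sin(\pi s/2)}{s+2}\big(\hat f(s)-a\hat v(s)\big),\qquad-4<\re s<-\tfrac52 .
\end{equation}
The first factor on the right is entire and cancels the pole of $\hat f$. Using~\eqref{diff} four times, we continue $\hat v$ holomorphically from $\re s<-\frac32$ to $\re s<\sigma+1$. Each step costs at most a factor $Ce^{\pi|\eta|/2}$. Hence $|\hat v(s)|\le Ce^{2\pi|\eta|}$ on closed vertical strips. Thus $\hat h=\hat f-a\hat v$ continues to $-4<\re s<\sigma$, with no pole except possibly at $0$.

\emph{Step 2: comparison with $W$.} Put $Z=\hat v/W$ for $\eta>0$. By~\eqref{Weq} and~\eqref{diff},
\begin{equation}\label{Z}
\hat h(s)=-aW(s)Z(s+1),\qquad Z(s)-Z(s+1)=\frac{\hat f(s)}{aW(s)} .
\end{equation}
Choose $\sigma_1\in(\sigma',\sigma)$ and $\delta$ with $\frac\pi2(\sigma'-\frac12)<\delta<\frac\pi2(\sigma_1-\frac12)$. Consider the half-strip
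\[
\Pi=\{\sigma_1\le\re s\le\sigma_1+1,\ \eta\ge\tfrac12\}.
\]
By~\eqref{Wsize}, $|Z|\le Ce^{(2\pi-\delta)\eta}$ in $\Pi$. By~\eqref{Z}, $|Z(s+1)-Z(s)|\le Ce^{-\delta\eta}$ on its left edge. For $1\le\re s\le1+\sigma'$ and $\eta\ge1$, the residue theorem gives
\[
Z'(s)=\frac1{2\pi i}\int_{\partial\Pi}\frac{\pi^2Z(s')}{\sin^2\pi(s'-s)}\,ds' .
\]
There is no contribution from infinity, since the kernel decays like $e^{-2\pi\im s'}$. The kernel has period $1$, so only the difference $Z(s'+1)-Z(s')$ enters on the vertical edges. Therefore
\[
|Z'(s)|\le C\int_{1/2}^\infty e^{-\delta\eta'}e^{-2\pi|\eta-\eta'|}\,d\eta'+Ce^{-2\pi\eta}\le Ce^{-\delta\eta}.
\]
Hence $Z(s)=Z_\infty+O(e^{-\delta\eta})$ in this region, for some $Z_\infty\in\mathbb C$. By~\eqref{Wsize},~\eqref{Z} and the choice of $\delta$, there is $\delta'>0$ with
\begin{equation}\label{rem}
|\hat h(s)+aZ_\infty W(s)|\le C|W(s)|e^{-\delta\eta}\le Ce^{-\delta'\eta},\qquad0\le\re s\le\sigma',\ \eta\ge1 .
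\end{equation}

\emph{Step 3: inversion.} For $\eta\ge1$ we have $|\hat h|\le Ce^{-\pi\eta/4}$ on $\re s=-3$ by~\eqref{mellin}, and on $\re s=0$ by~\eqref{Wsize} and~\eqref{rem}. Between these lines $\hat h$ grows at most exponentially. The Phragm\'en--Lindel\"of theorem, applied to $e^{-i\pi s/4}\hat h(s)$, shows that the bound holds there too. The lower half-plane is covered by $\hat h(\bar s)=\overline{\hat h(s)}$.

We can thus deform the line of inversion $\re s=-3$ into the polygonal path through
\[
-i\infty,\quad-i,\quad\sigma'-i,\quad\sigma'+i,\quad i,\quad i\infty .
\]
The pole at $0$ contributes $f_0$, and the middle segment contributes $O(\rho^{\sigma'})$. On the part from $\sigma'+i$ to $i\infty$ we write $\hat h=-aZ_\infty W+(\hat h+aZ_\infty W)$. The integral of the first term against $\rho^s$ is $-aZ_\infty\Psi+O(\rho^{\sigma'})$. By~\eqref{rem}, the path for the second term can be moved to $\re s=\sigma'$, so it gives $O(\rho^{\sigma'})$. Adding the conjugate part, we obtain
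\[
h=f_0-\frac a\pi\im(Z_\infty\Psi)+O(\rho^{\sigma'}).
\]
All remainder integrals still converge absolutely after multiplication of the integrand by $s$. This gives the bound for $h_1'$.
\end{proof}

\subsection{Expansion of the optimal control}
We say that $\bar u$ has the \emph{singular part} $\Sigma_j\in\mathcal S_{a_j}$ at $x_j$ if, in the original coordinates and with $\gamma_j=\gamma(a_j)$,
\begin{equation}\label{exp}
\bar u(x)=z_j(0)+\Sigma_j(\rho)+q_j\cdot(x-x_j)+O(\rho^{\gamma_j+\delta})\qquad\text{as }x\to x_j
\end{equation}
for some $q_j\in\mathbb R^d$ and $\delta>0$. Taking spherical means shows that $\Sigma_j$ is unique. The linear term matters only if $\gamma_j=1$.

\begin{theorem}\label{thm:lin}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, let $g=0$, and fix $j$.
\begin{enumerate}
\item If $\bar\lambda=0$, then the solution of~\eqref{P} satisfies~\eqref{exp}.
\item There is $\zeta\in C^\infty(\bar I)^M$, independent of $z$, $u_b$, $\ell$ and $b$, with the following property. Among all $\tau\in\mathbb R$ for which the problem with observations $z+\tau\zeta$ has multiplier zero, at most one gives $\Sigma_j=0$. If the constraint is inactive for $\tau=0$, it is inactive for all small $|\tau|$.
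\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:red}, $av+Kv=F$ with $F$ Lipschitz, and $F\in C^{1,1/2}(\bar D)$ if $d=2$. Linear functions have zero spherical mean, so $F^\circ=F(0)+O(\rho^{\sigma_*})$. Proposition~\ref{prop:lin} and $av=F-Kv$ prove the first part.

Take $0\ne\Sigma\in\mathcal S_a$. Lemmas~\ref{lem:hom} and~\ref{lem:conv}, with $\bar\lambda=z^0=0$, give smooth data $z^*,u_b^*$ whose solution $u^*$ is bounded and equals $\Sigma$ near $x_j$. Put
\[
\zeta_i(t)=z_i^*(t)-(e^{-tA}u_b^*)(x_i).
\]
These functions are smooth on $\bar I$. Indeed, Proposition~\ref{prop:int} applies near $x_i$ to the difference between $e^{-tA}u_b^*$ and the free evolution of a smooth cut-off of $u_b^*$.

The function $u^*-u_b^*$ solves the optimality system with multiplier zero, observations $\zeta$, and zero background and source. Its singular part is $\Sigma$. The system with multiplier zero is linear in the control and the data. It has at most one solution in $L^\beta(\Omega)$, because any solution is the optimal control for all large $b$. Hence changing $\tau$ by $\tau'$ adds $\tau'(u^*-u_b^*)$ to its solution and $\tau'\Sigma$ to the singular part. Both claims follow.
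\end{proof}

\begin{remark}
The quantity $\xi$ has a simple meaning. For $d=3$ and large $\eta$, the kernel in~\eqref{K} multiplies the wave $\rho^{i\eta}$ by a factor of modulus $|m(i\eta)|/\rho\approx\eta e^{-\pi\eta/2}/(2\pi\rho)$. So $\xi$ is the frequency at which observations and background carry equal weight at distance $\rho$. For $d=2$ the corresponding factor does not depend on $\rho$, and the frequency is constant.
\end{remark}

\section{$4D$-VAR singularities: Nonconvex case and active constraints}\label{sec:nonlin}
We now allow any $g$ as in Assumption~\ref{ass:1} and any $\bar\lambda\ge0$. Let $\bar u$ be a local solution, let $v$, $r$, $F$ be as in Lemma~\ref{lem:red}, and put $h=Kv$. At this stage we know only that $v\in L^\beta(D)$. H\"older's inequality and~\eqref{res} give
\begin{equation}\label{r0}
|r(t)|\le Ct^{-\kappa},\qquad\kappa=\frac d{2\beta}<\frac12 .
\end{equation}

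For $0<\varepsilon\le T$ we use the weight $w=w_\varepsilon=(\rho^2+\varepsilon)^{-1}$. Constants do not depend on $\varepsilon$. In double integrals and kernel identities, $w'$ and $\rho'$ denote values at $x'$, and $S=\rho^2+\rho'^2$. The kernels
\[
S^{-n}=\frac1{(n-1)!}\int_0^\infty\tau^{n-1}e^{-\tau\rho^2}e^{-\tau\rho'^2}\,d\tau,\qquad n\ge1,
\]
are positive semidefinite. All double integrals below converge absolutely, because $S\ge2\rho\rho'$ and $\rho^{1-d}v\in L^1(D)$ for $\beta>d$.

\subsection{Decay estimates in two dimensions}

\begin{lemma}\label{lem:2d}
Let $d=2$. Then $F\in C^{1,1/2}(\bar D)$, and $|v|\le C_\mu\rho^\mu$ in $D$ for every $\mu\in(0,\gamma)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a weighted estimate.} By~\eqref{gradF} and~\eqref{r0}, $F$ is Lipschitz. We test~\eqref{model} with $wv$ and symmetrize the double integral. The identity
\[
\frac{w+w'}S=ww'\Big(1+\frac{2\varepsilon}S\Big)
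\]
yields
\[
\theta\alpha\int_Dwv^2\,dx+\frac1{8\pi^2}\Big(\int_Dwv\,dx\Big)^2\le F(0)\int_Dwv\,dx+C\int_Dw\rho|v|\,dx .
\]
Since $w\rho^2\le1$, Young's inequality absorbs both terms on the right up to a constant. Letting $\varepsilon\to0$, we obtain $\int_Dv^2\rho^{-2}dx<\infty$.

\emph{Step 2: continuity.} Differentiation of~\eqref{K} gives
\[
\rho|\partial_\rho h|\le C\int_0^\infty\frac{\rho^2\rho'^2}{S^2}\,|v|^\circ(\rho')\,\frac{d\rho'}{\rho'} .
\]
This is a multiplicative convolution of two functions in $L^2(d\rho/\rho)$, so it tends to zero as $\rho\to0$. Since $\nabla v=(\nabla F-\nabla h)/\phi'(v)$, the oscillation of $v$ on the annulus $\{\rho<|x|<2\rho\}$ tends to zero. By Step~1, so does the mean of $v^2$ over this annulus. Hence $v(x)\to0$ as $x\to0$. In particular $v$, $h$ and $r$ are bounded, and Lemma~\ref{lem:red} gives $F\in C^{1,1/2}(\bar D)$.

\emph{Step 3: power decay.} Put $f=av+h$ on $\mathbb R^2$ and $f_0=F(0)$. Let $\Lambda$ be the inverse Mellin transform of $(1-4a\sin(\pi s/2))^{-1}$ in the strip $-2<\re s<\gamma$. Moving the line of inversion shows that $|\Lambda(\tau)|\le C_{\sigma}\tau^\sigma$ for every $\sigma\in(-2,\gamma)$. Also $\int_0^\infty\Lambda\,d\tau/\tau=1$. Formula~\eqref{2dres} uses only $v\in L^2(D)$, and it gives
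\begin{equation}\label{convol}
h(\rho)-f_0=\int_0^\infty\Lambda(\tau)\big(f^\circ(\rho/\tau)-f_0\big)\frac{d\tau}\tau .
\end{equation}
In $D$ we have $f=F+av-\phi(v)$ and $|v|\le C(\rho+|h-f_0|)$. Moreover $av-\phi(v)=o(|v|)$ as $x\to0$, and $f$ is bounded. So for each $\delta>0$,
\[
|f^\circ-f_0|\le C_\delta\rho^\mu+\delta|h-f_0|\quad\text{on }(0,\infty).
\]
The number $Y_\varepsilon=\sup_{\rho>0}(\rho+\varepsilon)^{-\mu}|h(\rho)-f_0|$ is finite. By~\eqref{convol},
\[
Y_\varepsilon\le(C_\delta+\delta Y_\varepsilon)\int_0^\infty|\Lambda(\tau)|\max\{1,\tau^{-\mu}\}\frac{d\tau}\tau .
\]
The integral converges because $\mu<\gamma$. For small $\delta$ this bounds $Y_\varepsilon$ uniformly in $\varepsilon$, and the claim follows.
\end{proof}

\subsection{Decay estimates in three dimensions}
For $d=3$, a bound on $\int v^2\rho^{-2}dx$ would still allow $v$ to be unbounded. We reach the weight $\rho^{-4}$ by differentiating the equation before testing it.

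\begin{lemma}\label{lem:3d}
Let $d=3$. Then $F$ is Lipschitz,
\begin{equation}\label{mor}
\int_D\frac{v\,\phi(v)}{\rho^4}\,dx<\infty,
\end{equation}
and $|v|\le C_\mu\rho^\mu$ in $D$ for every $\mu\in(0,\frac12)$.
\end{lemma}

\begin{proof}
Here $\frac14<\kappa<\frac12$. By~\eqref{gradF} and~\eqref{r0}, $|\nabla F|\le C\rho^{-2\kappa}$. So $F$ is continuous at $0$, and the operator $\mathcal D=1-\frac12x\cdot\nabla$ satisfies
\begin{equation}\label{DF}
|\mathcal DF-F(0)|\le C\rho^{1-2\kappa}.
\end{equation}

\emph{Step 1: a weighted estimate.} We apply $\mathcal D$ to~\eqref{model}, multiply by $w^2v$, and integrate over $D_\delta=\{\delta<\rho<R\}$. Let $\psi(v)=\int_0^v\tau\phi'(\tau)\,d\tau$. Then $0\le\psi(v)\le v\phi(v)$ and $v\nabla\phi(v)=\nabla\psi(v)$. Integration by parts gives
\begin{multline*}
\int_{D_\delta}w^2v\,\mathcal D\phi(v)\,dx=\int_{D_\delta}\Big(w^2v\phi(v)+\frac12\psi(v)\Div(w^2x)\Big)dx\\
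+\frac\delta2\int_{\rho=\delta}w^2\psi(v)-\frac R2\int_{\rho=R}w^2\psi(v).
\end{multline*}
The inner boundary term is nonnegative, and the outer one is bounded. Since $\Div(w^2x)=w^2(3-4\rho^2w)\ge-w^2$, the whole expression is at least $\frac12\int_{D_\delta}w^2v\phi(v)\,dx-C$.

For the nonlocal term we use $\mathcal DS^{-2}=(S+2\rho^2)S^{-3}\le3S^{-2}$, which allows us to let $\delta\to0$. The symmetrized kernel obeys the identity
\begin{equation}\label{key}
\frac{w^2(S+2\rho^2)+w'^2(S+2\rho'^2)}{S^3}=w^2w'^2\Big(1+\frac{2\varepsilon}S+\frac{4\varepsilon^2}{S^2}+\frac{8\varepsilon\rho^2\rho'^2}{S^3}\Big).
\end{equation}
To check it, divide by $w^2w'^2$ and compare powers of $\varepsilon$. Each of the four terms on the right is positive semidefinite. Keeping only the first, we get
\[
\int_Dw^2v\,\mathcal DKv\,dx\ge\frac1{8\pi^3}\Big(\int_Dw^2v\,dx\Big)^2 .
\]

The right-hand side of the tested equation is
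\[
F(0)\int_Dw^2v\,dx+\int_Dw^2v\,\big(\mathcal DF-F(0)\big)\,dx .
\]
Young's inequality and $v\phi(v)\ge\theta\alpha v^2$ now give
\begin{equation}\label{weighted}
\int_Dw_\varepsilon^2\,v\phi(v)\,dx\le C+C\int_Dw_\varepsilon^2\,|\mathcal DF-F(0)|^2\,dx .
\end{equation}

\emph{Step 2: bootstrapping.} Since $\kappa>\frac14$, estimates~\eqref{DF} and~\eqref{weighted} yield $\|w_\varepsilon v\|_{L^2}\le C\varepsilon^{1/4-\kappa}$. With $\varepsilon=t$ we find
\[
|Hv(t)|\le\|w_tv\|_{L^2}\,\|(\rho^2+t)G_t\|_{L^2}\le Ct^{1/4-\kappa}\,t^{1/4}.
\]
So $|r(t)|\le Ct^{1/2-\kappa}$, with a positive exponent. By~\eqref{gradF}, $F$ is Lipschitz. The right-hand side of~\eqref{weighted} is then at most $C+C\int_D\rho^{-2}dx$. Letting $\varepsilon\to0$ proves~\eqref{mor}.

\emph{Step 3: a pointwise bound.} Let $\rho<R/2$. By~\eqref{mor}, the means of $v\phi(v)$ and $v^2$ over $\{\rho<|x|<2\rho\}$ are $O(\rho)$. Since $|\phi(v)|\le C|v|+v\phi(v)$, the mean of $|\phi(v)|$ is $O(\rho^{1/2})$. By~\eqref{model}, the function $h_\rho(\tau)=h(\rho\tau)-F(0)$ therefore satisfies $\|h_\rho\|_{L^1(1,2)}\le C\rho^{1/2}$. From~\eqref{K} we also have $\|h_\rho^{(n)}\|_{L^\infty(1,2)}\le C_n\rho^{-4}$ for all $n\ge1$. The Gagliardo--Nirenberg inequality
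\[
\|h_\rho\|_{L^\infty}\le C_n\|h_\rho\|_{L^1}^{\frac n{n+1}}\|h_\rho^{(n)}\|_{L^\infty}^{\frac1{n+1}}+C_n\|h_\rho\|_{L^1},
\]
with $n$ large, gives $|h-F(0)|\le C_\mu\rho^\mu$. The claim follows from $|v|\le C|F-h|$.
\end{proof}

\subsection{Expansion of local solutions}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Let $\bar u$ be a local solution of~\eqref{P} with multiplier $\bar\lambda$, and define $a_j$ and $\rho$ by~\eqref{aj}. Then, for every $j$, $\bar u$ is continuous near $x_j$, $\bar u(x_j)=z_j(0)$, and~\eqref{exp} holds with a unique $\Sigma_j\in\mathcal S_{a_j}$. In particular, for $d=3$ there are $c_j,c_j'\in\mathbb R$ such that
\begin{equation}\label{chirp}
\bar u(x)=z_j(0)+\frac{\rho^{1/2}}{\xi^2}\Big[c_j\cos\Big(\frac\pi4\xi^2-\xi+c_j'\Big)+O(\xi^{-1})\Big]\qquad\text{as }x\to x_j,
\end{equation}
where $\xi$ is the larger solution of $\xi e^{-\pi\xi/2}=2\pi a_j\rho$. Here $c_j=0$ if and only if $\Sigma_j=0$.
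\end{theorem}

\begin{proof}
In $D$ we have $av+Kv=f$ with $f=F+av-\phi(v)$. By~\eqref{phi} and Lemmas~\ref{lem:2d} and~\ref{lem:3d},
\[
av-\phi(v)=O(\rho^\sigma)\qquad\text{for every }\sigma<(1+\nu)\gamma .
\]
Fix
\begin{equation}\label{sigmas}
\gamma<\sigma'<\sigma<\min\{\sigma_*,(1+\nu)\gamma\}.
\end{equation}
The regularity of $F$ in the same lemmas gives $f=F(0)+q\cdot x+O(\rho^\sigma)$, where we may take $q=0$ if $\gamma<1$. So Proposition~\ref{prop:lin} applies, and
\[
v=\frac{f-Kv}a=\Sigma+\frac{q\cdot x}a+O(\rho^{\sigma'}).
\]
This is~\eqref{exp}. Formula~\eqref{chirp} follows from Lemma~\ref{lem:Psi}.
\end{proof}

\begin{corollary}\label{cor}
In the situation of Theorem~\ref{thm:main}, $\bar u$ is of class $C^{0,\gamma_j}$ near $x_j$, except when $d=2$ and $a_j=\frac14$. In that case it is of class $C^{0,\mu}$ for every $\mu<1$. If $\Sigma_j\ne0$, the following also holds.
\begin{enumerate}
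\item If $\gamma_j<1$, then $\bar u$ is not H\"older continuous at $x_j$ with any exponent larger than $\gamma_j$.
\item If $\gamma_j=1$, then $\bar u$ is not differentiable at $x_j$.
\item If $d=3$, then $\bar u-z_j(0)$ is alternately positive and negative on a sequence of ellipsoids $\{\rho=\rho_n\}$ with $\rho_n\downarrow0$. If $d=2$ and $a_j<\frac14$, the same is true of the means $v^\circ(\rho_n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $|\nabla v|\le C(|\nabla F|+|\nabla Kv|)$. By Proposition~\ref{prop:lin} and Lemma~\ref{lem:Psi}, this is $O(\rho^{\gamma-1})$, with an additional factor $|\log\rho|$ in the exceptional case. This proves the H\"older bounds. The other claims follow from~\eqref{chirp} if $d=3$, and from taking spherical means in~\eqref{exp} if $d=2$.
\end{proof}

\subsection{Sharpness for active constraints}
Our last result shows that the dependence of $a_j$ on the multiplier is visible in actual solutions.

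\begin{theorem}\label{thm:sharp}
Let $\Omega$, $T$, $k$, $\beta$, $B$ and the stations satisfy Assumptions~\ref{ass:1} and~\ref{ass:2}, and let $g=0$, $\ell=0$. Fix $j$, $\bar\lambda\ge0$ and $z^0\in\mathbb R$. Define $a$ by~\eqref{aj} with $z_j(0)=z^0$, and let $0\ne\Sigma\in\mathcal S_a$. Then for every small $\varepsilon>0$ there are $b>0$, $u_b\in C^\infty(\bar\Omega)$ and $z\in C^\infty(\bar I)^M$ with $z_j(0)=z^0$ such that the solution of~\eqref{P} has multiplier $\bar\lambda$ and singular part $\varepsilon\Sigma$ at $x_j$.
\end{theorem}

\begin{proof}
Fix $\sigma,\sigma'$ as in~\eqref{sigmas}. Let $X_\sigma$ be the Banach space of radial functions on $D$ with finite norm $\|\rho^{-\sigma}f\|_{L^\infty}$.

On its maximal domain, which contains $L^\infty(D)$, the operator $H$ is closed from $L^2(D)$ to $L^2(0,\infty)$. Hence $(a+H^*H)^{-1}$ is bounded on $L^2(D)$. For $f\in X_\sigma$ put $v=(a+H^*H)^{-1}f$. Testing with bounded functions shows that $av+Kv=f$ in $D$. By Proposition~\ref{prop:lin}, $v\in\mathcal S_a\oplus X_{\sigma'}$. Let $\mathcal Rf$ be the component of $v$ in $X_{\sigma'}$. The direct sum embeds continuously in $L^2(D)$, so the closed graph theorem shows that $\mathcal R\colon X_\sigma\to X_{\sigma'}$ is bounded. By Lemma~\ref{lem:hom}, $(a+K)\mathcal Rf-f$ is smooth in $D$.

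Put $\mathcal N(v)=av-\phi(v)$ and $\mu=\sigma/(1+\nu)<\gamma$. If $\|v_1\|_{X_{\sigma'}}\le\varepsilon\le1$, then $|\varepsilon\Sigma+v_1|\le C\varepsilon\rho^\mu$. By~\eqref{phi}, the map
\[
v_1\mapsto\mathcal R\,\mathcal N(\varepsilon\Sigma+v_1)
\]
is bounded by $C\varepsilon^{1+\nu}$ on this ball and has Lipschitz constant at most $C\varepsilon^\nu$. For small $\varepsilon$ it has a fixed point $v_1$. For $v=\varepsilon\Sigma+v_1$, the function
\[
\phi(v)+Kv=\varepsilon(a+K)\Sigma+\big[(a+K)\mathcal R\,\mathcal N(v)-\mathcal N(v)\big]
\]
is smooth in $D$. Lemma~\ref{lem:conv} provides the data.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses only the optimality system, so it applies to all stationary points. By Theorem~\ref{thm:sharp}, the exponents in Corollary~\ref{cor} cannot be improved, even for $C^\infty$ data. That the singular part can be nonzero has been proved here for $g=0$, and its genericity for $g=0$ and $\bar\lambda=0$. Diffusion matrices that vary near the stations are not covered.
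\end{remark}

\end{document}
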